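# PROBLEM-INDEPENDENT BOUNDS FOR STOCHASTIC PROGRAMS WITH FIXED RECOURSE: CHARACTERIZATION AND SIZE

Claude

*Autonomous unpublished manuscript*

We determine which scenario trees bound the optimal value of every stochastic linear program with fixed recourse. Costs and right-hand sides are random, bounded and arbitrarily dependent, and technology matrices are deterministic after the first random stage. A tree is such a bound if and only if it is linked to the true process by a nonanticipative barycentric transfer. More generally, the largest error of any approximation, over programs with unit sensitivity to the data, equals the value of a transport problem. We use this identity to find how many scenarios are needed in the worst case. With $T$ random stages of dimension $d$, both fixed, accuracy $\epsilon$ for all such programs takes a tower of $T-1$ exponentials topped by $\epsilon^{-d/2+o(1)}$. For one box-constrained Lipschitz program of fixed stage size and a fixed error per stage, exponentially many scenarios in $T$ suffice for an upper bound. Doubly exponentially many suffice, and can be necessary, for a lower bound.

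## 1. Introduction

Bounding methods replace the distribution in a stochastic program by a discrete one whose error has a known sign. For two stages, Edirisinghe and Ziemba (1994), following Frauendorfer, obtain an upper bound by spreading the right-hand side over extreme points and averaging the costs. Interchanging the two roles gives a lower bound. On simplices, the resulting distributions are valid whatever the coefficients of the program. It is natural to ask what all the bounds with this property are, and how many scenarios they need to be accurate. We answer both questions for any number of stages.

A *process* $P$ is a probability space with a filtration $\mathcal F_0\subset\dots\subset\mathcal F_T$, where $\mathcal F_0$ is trivial, and $\mathcal F_t$-measurable data $\omega_t=(\xi_t,\eta_t)$, $t=1,\dots,T$. It is a *tree* if the space is finite, and the atoms of $\mathcal F_T$ are then its *scenarios*. A *program* is

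$$
\begin{aligned}
Z(P):=\inf\ & c'x_0+E\sum_{t=1}^T q_t(\eta_t)'x_t\\
\text{s.t. }& Ax_0=b,\qquad W_tx_t+B_tx_{t-1}=h_t(\xi_t),\qquad x\ge0,
\end{aligned}\tag{1}
$$

where $x_t$ is square integrable and $\mathcal F_t$-measurable, and primes denote transposition. The numbers of rows and columns are arbitrary. We assume:

(A1) $\xi_t\in[0,1]^K$ and $\eta_t\in[0,1]^L$, with $d:=K+L\ge1$;

(A2) $q_t$ and $h_t$ are affine;

(A3) the matrices are deterministic, except that $B_1$ may be affine in $\xi_1$.

Any bounded data can be rescaled to satisfy (A1), so $T=1$ covers the model of Edirisinghe and Ziemba. We write $\|\cdot\|$ for the $\ell_1$ norm, to which all Lipschitz constants refer, and $|\cdot|$ for the Euclidean norm.

Write $P\preceq\tilde P$ if $Z(P)\le Z(\tilde P)$ for every program. Trees with $P_L\preceq P\preceq P_U$ are *lower* and *upper trees* for $P$. A program is *normalized* if its value is always finite and changes by at most $\sum_tE\|\omega_t-\bar\omega_t\|$ when $\omega$ is replaced by $\bar\omega$ on the same filtered space. The worst one-sided error is

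$$
D(P,\tilde P):=\sup\{Z(P)-Z(\tilde P):\ \text{normalized programs}\}.\tag{2}
$$

It satisfies the triangle inequality.

Sufficient conditions for a tree to be a bound are given by Frauendorfer (1996), Kuhn (2008), and Maggioni and Pflug (2019); Maggioni and Spinelli (2027) survey the subject. Closest to our work is Kuhn's condition, stated through conditional expectations on an enlarged space. Proposition 1.1 below is essentially his argument. Upper estimates of approximation errors are due to Heitsch, Römisch and Strugarek (2006) and Pflug and Pichler (2012). Henrion and Römisch (2022) study the exact error for a given two-stage program.

In §2, we prove that the sufficient condition is also necessary, and we compute $D$ exactly. For $T=1$ and $L=0$, these results reduce to the theorems of Strassen (1965) and of Gozlan, Roberto, Samson and Tetali (2017). The method, testing against a canonical decision problem, goes back to Blackwell (1953) and Le Cam (1964).

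In §3, we construct two-stage bounds with $N$ scenarios whose gap is of order $N^{-2/d}$ for every distribution and all normalized programs at once. The Wasserstein estimate for order-preserving quantization is $N^{-1/d}$; see Jourdain and Pagès (2020). The faster rate is known for convex integrands under the uniform distribution (Katscher, Novak and Petras 1996) and in dimension one (Lemaire, Montes and Pagès 2019). In §4, we prove the multistage size results stated in the abstract. The computation of $D$ is the subject of §5.

### 1.1. Bounds using transfers

A *transfer* from $\tilde P$ to $P$ is a linear contraction $S:L^2(\tilde{\mathcal F}_T)\to L^2(\mathcal F_T)$ such that

(i) $S1=1$, $Sg\ge0$ for $g\ge0$, and $E[Sg]=\tilde E[g]$;

(ii) $Sg$ is $\mathcal F_t$-measurable whenever $g$ is $\tilde{\mathcal F}_t$-measurable.

This is the operator form of a causal coupling; see Backhoff-Veraguas, Beiglböck, Lin and Zalashko (2017). Between trees, $S$ is conditional expectation under a joint distribution of the two scenarios. With $S^*$ the adjoint, put $\hat\eta_t:=\tilde E[S^*\eta_t\mid\tilde{\mathcal F}_t]$ and

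$$
C(S):=\sum_{t=1}^T\Big(E\|\xi_t-S\tilde\xi_t\|+\tilde E\|\tilde\eta_t-\hat\eta_t\|\Big).\tag{3}
$$

The transfer is *exact* if $C(S)=0$.

**PROPOSITION 1.1.** *If an exact transfer from $\tilde P$ to $P$ exists, then $P\preceq\tilde P$. For every transfer, $D(P,\tilde P)\le C(S)$.*

PROOF. Let $S$ be exact and let $\tilde x$ be feasible for $\tilde P$. The policy $x_t=S\tilde x_t$ is adapted and nonnegative, and $x_0=\tilde x_0$. Applying $S$ to the constraints shows that it is feasible for $P$. Its cost is unchanged, since

$$E[q_t(\eta_t)'S\tilde x_t]=\tilde E[q_t(\hat\eta_t)'\tilde x_t]=\tilde E[q_t(\tilde\eta_t)'\tilde x_t].$$

An arbitrary transfer becomes exact when $\xi_t$ is replaced by $S\tilde\xi_t$ and $\tilde\eta_t$ by $\hat\eta_t$. These data are adapted and satisfy (A1). The two replacements change the values of a normalized program by at most $C(S)$ in total. □

We shall use a subclass of normalized programs. In a *penalty program*, $x_0$ lies in a nonempty polytope, and deterministic linear constraints confine $x_t$ to a nonempty polytope $X_t(x_{t-1})$. The stage cost is

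$$c_t(x_{t-1},x_t,\omega_t)=\ell_t(x_{t-1},x_t,\xi_t)+\eta_t'Q_tx_t,$$

where $\ell_t$ is convex polyhedral and $c_t$ is 1-Lipschitz in $\omega_t$. Auxiliary variables bring such a program to the form (1).

## 2. Characterization of the bounds

### 2.1. The exact error

**THEOREM 2.1.** *For any two processes,*

$$D(P,\tilde P)=\min\{C(S):\ S\text{ is a transfer from }\tilde P\text{ to }P\},\tag{4}$$

*and the supremum in (2) may be restricted to penalty programs. In particular, $P\preceq\tilde P$ if and only if an exact transfer from $\tilde P$ to $P$ exists.*

PROOF. Let $D_0$ be the supremum over penalty programs. Since $Sg=\tilde E[g]$ is a transfer, Proposition 1.1 gives $D_0\le D\le\inf C<\infty$. We must find a transfer with $C(S)\le D_0$.

Let $\mathcal H=(\mathcal H_t)$ be a filtration of finite fields with $\mathcal H_t\subset\tilde{\mathcal F}_t$. Its atoms of positive probability form a rooted tree, whose nodes of depth $t$ we denote by $J_t$. For $j\in J_t$, let $p_j$ be its probability and $(u_j,v_j)$ the conditional mean of $\tilde\omega_t$ on it. Put

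$$e(\mathcal H):=\sum_t\tilde E\big\|\tilde\xi_t-\tilde E[\tilde\xi_t\mid\mathcal H_t]\big\|.$$

Consider the program that sends a unit flow down this tree, choosing $x_j\ge0$ for $j\in J_t$ at stage $t$. For parameters $y_j\in[-1,1]^L$ and $\theta_j\in\mathbb R$, its cost is

$$
\sum_{t=1}^T\Big\{\Big\|\xi_t-\sum_{j\in J_t}x_ju_j\Big\|+\sum_{j\in J_t}\big[x_j\,y_j'(\eta_t-v_j)+\theta_j(x_j-p_j)\big]\Big\}.\tag{5}
$$

This is a penalty program. Under $\tilde P$, the policy $x_j=1_j$ has expected cost $e(\mathcal H)$. Hence its optimal value under $P$ is at most $D_0+e(\mathcal H)$, for every $(y,\theta)$.

The flows adapted to $(\mathcal F_t)$ form a convex, weakly compact subset of $L^2$. The expectation of (5) is convex and weakly lower semicontinuous in the flow, and affine in $(y,\theta)$. By the minimax theorem (Sion 1958), one adapted flow $\lambda$ has expected cost at most $D_0+e(\mathcal H)$ for all $(y,\theta)$. As $\theta$ is unrestricted, $E\lambda_j=p_j$ for every $j$.

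Define

$$S_{\mathcal H}g:=\sum_{j\in J_T}\lambda_j\tilde E[g\mid j].$$

This operator satisfies (i), and by Jensen's inequality it contracts the $L^1$ and $L^2$ norms. Conservation of flow gives $S_{\mathcal H}1_j=\lambda_j$ at every node. Thus $S_{\mathcal H}$ maps $\mathcal H_t$-measurable functions to $\mathcal F_t$-measurable ones, and

$$\sum_tE\Big\|S_{\mathcal H}\tilde\xi_t-\sum_{j\in J_t}\lambda_ju_j\Big\|\le e(\mathcal H).$$

Let $g_t$ be $\mathcal H_t$-measurable with values in $[-1,1]^L$. Taking these values as the $y_j$, we obtain

$$
\sum_t\Big(E\|\xi_t-S_{\mathcal H}\tilde\xi_t\|+E[\eta_t'S_{\mathcal H}g_t]-\tilde E[\tilde\eta_t'g_t]\Big)\le D_0+2e(\mathcal H).\tag{6}
$$

The filtrations $\mathcal H$ are directed by refinement, and $e(\mathcal H)\to0$ along this net. The contractions are compact in the weak operator topology, so $S_{\mathcal H}$ has a cluster point $S$, which satisfies (i). A simple $\tilde{\mathcal F}_t$-measurable function is eventually $\mathcal H_t$-measurable. Therefore $S$ satisfies (ii) for simple functions, and by density for all functions.

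For fixed simple $g_t$, the left side of (6) is weakly lower semicontinuous in the operator. So (6) holds for $S$ with right side $D_0$. The supremum over the $g_t$ gives $C(S)\le D_0$. □

The qualitative statement extends beyond (A3). This extension is not used later.

**PROPOSITION 2.2.** *Suppose every $B_t$ may be affine in $\xi_t$. Then $Z(P)\le Z(\tilde P)$ for all such programs if and only if some exact transfer satisfies $S(g\tilde\xi_t)=\xi_tSg$ for all $t$ and all $g\in L^2(\tilde{\mathcal F}_{t-1})$.*

PROOF. The identity gives $S(B_t(\tilde\xi_t)\tilde x_{t-1})=B_t(\xi_t)S\tilde x_{t-1}$, so sufficiency follows as before. For necessity, replace the norm in (5) by

$$\sum_{i\in J_{t-1}}\Big\|x_i\xi_t-\sum_{j\text{ child of }i}x_ju_j\Big\|.$$

The same proof, with zero in place of $D_0$, yields an exact transfer. It also gives $E\|\xi_tS_{\mathcal H}g-S_{\mathcal H}(g\tilde\xi_t)\|\le2e(\mathcal H)\sup|g|$ for $\mathcal H_{t-1}$-measurable $g$. Pass to the limit and use density. □

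### 2.2. Relation to barycentric bounds

Let $T=1$. Conditioning on $\omega$ and the inclusion of functions of $\omega$ are exact transfers, so we may take the cube as the sample space. Transfers are then the conditional expectations of joint distributions of $(\omega,\tilde\omega)$. A *saddle function* is convex in $\xi$ and concave in $\eta$.

**COROLLARY 2.3.** *For $T=1$,*

$$
D(P,\tilde P)=\sup_f\,(Ef-\tilde Ef)=\min\Big(E\big\|\xi-E[\tilde\xi\mid\omega]\big\|+E\big\|\tilde\eta-E[\eta\mid\tilde\omega]\big\|\Big),\tag{7}
$$

*where $f$ ranges over the 1-Lipschitz saddle functions and the minimum is over joint distributions with marginals $P$ and $\tilde P$.*

*In particular, scenarios $(u^i,\hat\eta^i)$ with probabilities $p_i$ give an upper bound for every program if and only if there are weights $\lambda_i(\xi,\eta)\ge0$ with*

$$
\sum_i\lambda_i=1,\quad\sum_i\lambda_iu^i=\xi\ \text{ a.s.},\qquad E\lambda_i=p_i,\quad E[\lambda_i\eta]=p_i\hat\eta^i.\tag{8}
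$$

PROOF. The outer terms of (7) agree by Theorem 2.1. That proof uses only the programs (5), whose recourse functions are 1-Lipschitz saddle functions. Hence $D\le\sup_f$. Conversely, Jensen's inequality gives

$$Ef(E[\tilde\xi\mid\omega],\eta)\le Ef(\tilde\xi,\eta)\le Ef(\tilde\xi,E[\eta\mid\tilde\omega]),$$

and the Lipschitz property bounds $\sup_f$ by the minimum. Finally, (8) expresses exactness with $\lambda_i=S1_i$. □

Conditions (8) are those behind the upper bound of Edirisinghe and Ziemba (1994, §2), except that the weights may also depend on $\eta$. With that one change, the construction produces every discrete upper bound that is valid for all two-stage programs. Exchanging $\xi$ with $\eta$ and $f$ with $-f$ in (7) describes the lower bounds. This symmetry is special to $T=1$.

### 2.3. From approximations to bounds

**THEOREM 2.4.** *For any process $P$ and any tree $\tilde P$ with $N$ scenarios, there is an upper tree $P_U$ for $P$ with at most $3^{KT}N$ scenarios and $D(P_U,\tilde P)\le D(P,\tilde P)$.*

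PROOF. Let $S$ attain (4), and put $m_t=S\tilde\xi_t$. Given $\mathcal F_T$, draw a scenario $J$ of $\tilde P$ with probabilities $S1_j$. Conditionally independently, mark each coordinate $(t,k)$ as follows:

- if $\xi_{tk}<m_{tk}$, mark it 0 with probability $1-\xi_{tk}/m_{tk}$;
- if $\xi_{tk}>m_{tk}$, mark it 1 with probability $(\xi_{tk}-m_{tk})/(1-m_{tk})$.

Let $\xi^U_{tk}$ be the mark if there is one, and $\tilde\xi_{tk}(J)$ otherwise. Then

$$E[\xi_t^U\mid\mathcal F_T]=\xi_t,\qquad E\|\xi^U_t-\tilde\xi_t(J)\|=E\|\xi_t-m_t\|.$$

A node of $P_U$ at depth $t$ records the node of $J$ and the marks up to $t$. Let $\eta^U_t$ be the conditional mean of $\eta_t$ at that node. The conditional probability of the node given $\mathcal F_T$ is $\mathcal F_t$-measurable. Thus $E[\,\cdot\mid\mathcal F_T]$ is an exact transfer from $P_U$ to $P$.

The map $g\mapsto g(J)$ is a transfer from $\tilde P$ to $P_U$. Its cost is $C(S)$, by the last display and because the mean of $\eta_t^U$ given the depth-$t$ node of $J$ is $\hat\eta_t$. □

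## 3. Two-stage bounds: the dependent case

We now choose the weights in (8). They will depend on the distribution, but not on the program or on the first-stage decision.

**THEOREM 3.1.** *Let $T=1$. For every distribution $P$ on $[0,1]^d$ and every integer $m\ge1$, there are distributions $P_L\preceq P\preceq P_U$, each with at most $N=(3m)^d$ scenarios, such that*

$$D(P_U,P_L)\le\frac{2e\,d^2}{m^2}=18e\,d^2N^{-2/d}.$$

The proof uses the solvability of Schrödinger's system (Beurling 1960). Given probability measures $\mu,\nu$ on compact sets and a positive continuous kernel $k$, there are positive continuous functions $\alpha,\beta$ such that $\alpha(\omega)\beta(u)k(\omega,u)\,\mu(d\omega)\nu(du)$ has marginals $\mu$ and $\nu$. The choice of tangent planes follows an idea of Dudley (1974), and the first integration by parts is that of Diaconis and Ylvisaker (1979).

PROOF. Put $R=m^2/d$ and $G=[0,R]^d$. Apply the cited result to $P$, the uniform distribution on $G$, and $k=e^{\omega'u}$. The function

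$$\psi_0(u):=-\log\beta(u)=\log E[\alpha(\omega)e^{\omega'u}]$$

is smooth and convex, with gradient in $[0,1]^d$. The probability densities $\nu^0_\omega(u)\propto e^{\omega'u-\psi_0(u)}$ on $G$ satisfy $E\nu^0_\omega(u)=R^{-d}$.

The map $u\mapsto u/R+\nabla\psi_0(u)$ takes $G$ into $[0,2]^d$. Divide the latter into $m^d$ equal cubes. Choose one preimage $u_i$ for each cube that is hit, and put $v_i=\nabla\psi_0(u_i)$. If $u$ is mapped to the same cube as $u_i$, the tangent plane at $u_i$ falls short of $\psi_0(u)$ by at most

$$(\nabla\psi_0(u)-v_i)'(u-u_i)\le\frac R4\Big|\frac{u-u_i}R+\nabla\psi_0(u)-v_i\Big|^2\le1.$$

So the maximum $\psi$ of these planes satisfies $\psi_0-1\le\psi\le\psi_0$ on $G$. After redundant planes are removed, $G$ is divided into polytopes $G_i$ on which $\nabla\psi=v_i$.

Let $\nu_\omega\propto e^{\omega'u-\psi(u)}$ be the corresponding densities. Then $\nu_\omega\le e\nu^0_\omega$, and hence

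$$\pi(u):=E\nu_\omega(u)\le\bar\pi:=eR^{-d}.$$

Define

$$\lambda_i(\omega):=\int_{G_i}\nu_\omega,\qquad p_i:=E\lambda_i,\qquad a_i:=E[\lambda_i\omega]/p_i,\qquad r:=\omega-\sum_i\lambda_iv_i.$$

On $G_i$ we have $\nabla\nu_\omega=(\omega-v_i)\nu_\omega$. With $\mathbf n$ the outer normal, the divergence theorem gives $r=\int_{\partial G}\nu_\omega\mathbf n$ and

$$E\|r\|\le\int_{\partial G}\pi,\qquad p_i(v_i-a_i)=\int_{\partial G_i}(\bar\pi-\pi)\,\mathbf n.\tag{9}$$

Superscripts $\xi,\eta$ will denote the two blocks of a vector. Let $P_+$ put mass $p_i$ at $(v_i^\xi,a_i^\eta)$, and let $P_-$ put mass $p_i$ at $(a_i^\xi,v_i^\eta)$.

Let $f$ be a 1-Lipschitz saddle function. At $v_i$, form a vector $F_i\in[-1,1]^d$ from a subgradient in $\xi$ and the negative of a supergradient in $\eta$. For every point $w$ of the cube,

$$f(v_i^\xi,w^\eta)-f(w^\xi,v_i^\eta)\le F_i'(v_i-w).\tag{10}$$

Taking $w=v_j$ and adding the inequality with $i,j$ exchanged shows that $(F_i-F_j)'(v_i-v_j)\ge0$. Taking $w=a_i$ and using (9) gives

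$$E_+f-E_-f\le\sum_i\int_{\partial G_i}(\bar\pi-\pi)F_i'\mathbf n .$$

On a facet shared by $G_i$ and $G_j$, the outer normal of $G_i$ is a positive multiple of $v_j-v_i$. Since $\bar\pi-\pi\ge0$, the two contributions of that facet have a nonpositive sum. Therefore, by (7),

$$D(P_+,P_-)\le\int_{\partial G}(\bar\pi-\pi).$$

The weights $\lambda_i$ define a transfer from $P_+$ to $P$ of cost $E\|r^\xi\|$. Theorem 2.4 supplies $P_U\succeq P$ with at most $3^Km^d$ scenarios and $D(P_U,P_+)\le E\|r^\xi\|$. By the symmetry in §2.2, there is $P_L\preceq P$ with at most $3^Lm^d$ scenarios and $D(P_-,P_L)\le E\|r^\eta\|$. Adding the three estimates and using (9),

$$D(P_U,P_L)\le\int_{\partial G}\bar\pi=\frac{2ed}{R}.\qquad\square$$

The rate cannot be improved. Put $f_0(\omega)=|\xi|^2-|\eta|^2$. Then

$$|\omega-\tilde\omega|^2=f_0(\tilde\omega)-f_0(\omega)+2\xi'(\xi-\tilde\xi)+2\tilde\eta'(\tilde\eta-\eta).$$

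Under the joint distribution defined by a transfer, it follows for any $T$ that

$$E|\omega_T-\tilde\omega_T|^2\le\tilde Ef_0(\tilde\omega_T)-Ef_0(\omega_T)+2C(S).\tag{11}$$

Now let $T=1$ and let $P$ be uniform. By comparison of volumes, the mean squared distance from $\omega$ to any set of $N$ points is at least $c\,dN^{-2/d}$, with $c>0$ absolute. Every upper bound has an exact transfer, and $f_0/2$ is 1-Lipschitz. So (11) gives $D(P_U,P)\ge c\,dN^{-2/d}/2$. Theorem 3.1 is thus optimal within a factor $O(d)$.

## 4. Multistage bounds: the dependent case

### 4.1. Construction of lower trees

A lower tree must be at least as well informed as the true process. We arrange this by applying barycentric weights to conditional distributions as well as to costs. The resulting hierarchy is a finite version of the nested distributions of Pflug and Pichler (2012).

Fix $h>0$ and a grid in the cube of mesh $1/\lceil d/h\rceil$. Working backward, we define finite sets $\mathcal A_t$ of *types* and $\mathcal F_t$-measurable probability vectors $\kappa_t$ on them. A type $a\in\mathcal A_t$ consists of a grid point $\omega(a)=(\xi(a),\eta(a))$ and, if $t<T$, a probability vector $\nu_a$ on $\mathcal A_{t+1}$.

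For $t<T$, put $\mu_t=E[\kappa_{t+1}\mid\mathcal F_t]$. Cover the probability simplex over $\mathcal A_{t+1}$ by finitely many polytopes contained in it, called *cells*, to be chosen later. To obtain $\kappa_t$:

- round $\xi_t$ to the grid;
- write $\eta_t$ as a convex combination of the corners of its grid box;
- if $t<T$, write $\mu_t$ as a convex combination of the vertices of a cell containing it;
- multiply the weights.

Fixed triangulations make these choices measurable. We retain only types with $E\kappa_t(a)>0$. Then

$$\sum_a\kappa_t(a)\eta(a)=\eta_t,\qquad\sum_a\kappa_t(a)\nu_a=\mu_t,\qquad\kappa_t(a)>0\Rightarrow\|\omega(a)-\omega_t\|\le h.\tag{12}$$

Let $\mathcal A_0$ have one type, with $\nu=\mu_0$.

The paths of the Markov chain with transitions $\nu_a$ and data $\omega(a)$ form a tree $\hat P$. For a penalty program, its value functions are given by $V_{T+1}=0$ and

$$V_t(x,a)=\min_{y\in X_t(x)}\Big\{c_t(x,y,\omega(a))+\sum_b\nu_a(b)V_{t+1}(y,b)\Big\}.$$

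For fixed $x$, each $V_t(x,a)$ lies within $dT$ of the value obtained with all data equal to zero.

**LEMMA 4.1.** *Moving each vector $\xi(a)$ at the nodes of $\hat P$ by at most $h$ gives a lower tree $P_L$ for $P$. Suppose that, for a penalty program,*

$$\Big|\sum_b(\nu(b)-\bar\nu(b))V_{t+1}(x,b)\Big|\le h\tag{13}$$

*for $1\le t<T$, all feasible $x$, and all $\nu,\bar\nu$ in a common cell. Then $Z(P)\le Z(P_L)+3Th$.*

PROOF. For a path $(a_0,\dots,a_t)$, let $p_t$ be its probability in $\hat P$, and put

$$\rho_t:=\prod_{s<t}\frac{\nu_{a_s}(a_{s+1})\,\kappa_{s+1}(a_{s+1})}{\mu_s(a_{s+1})},\qquad 0/0:=0.$$

This variable is $\mathcal F_t$-measurable. Induction using (12) gives

$$\sum_{a_0,\dots,a_{t-1}}\rho_t=\kappa_t(a_t),\qquad E[\rho_{t+1}\mid\mathcal F_t]=\rho_t\,\nu_{a_t}(a_{t+1}).\tag{14}$$

Zero denominators do no harm, since $\mu_t(b)=0$ forces $\kappa_{t+1}(b)=0$ and $\kappa_t(a)\nu_a(b)=0$ almost surely.

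On paths of positive probability, define $Sg:=E[\rho_Tg]/p_T$. By (14), $S$ satisfies (i), and $Sg=E[\rho_tg]/p_t$ for $\mathcal F_t$-measurable $g$. Hence $S$ is a transfer from $P$ to $\hat P$. For such $g$,

$$\hat E[\eta(a_t)Sg]=E\Big[g\sum_a\kappa_t(a)\eta(a)\Big]=E[g\eta_t].$$

So $S$ becomes exact when $\xi(a_t)$ is replaced by $S\xi_t$, and this defines $P_L$. As $\rho_t\le\kappa_t(a_t)$, the move is at most $h$.

Next we define a policy for $P$, starting from an optimal $x_0$ for $\hat P$. At stage $t$, select the type $a$ that minimizes $V_t(x_{t-1},a)$ among those with $\kappa_t(a)>0$, and take a fixed optimal decision for it. The policy has finitely many values and is adapted. By (12) and (13),

$$c_t(x_{t-1},x_t,\omega_t)+\sum_b\mu_t(b)V_{t+1}(x_t,b)\le\sum_a\kappa_t(a)V_t(x_{t-1},a)+2h.$$

In expectation these inequalities telescope to $Z(P)\le Z(\hat P)+2Th$. Finally, $Z(\hat P)\le Z(P_L)+Th$. □

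### 4.2. Bounds that are accurate for all programs

Let $N_T(\epsilon)$ be the least $N$ such that every process has lower and upper trees, with at most $N$ scenarios each, for which $D(P_U,P_L)\le\epsilon$. Write $\log^{(j)}$ for the $j$-fold iterated logarithm, with $\log^{(0)}N=N$.

**THEOREM 4.2.** *For fixed $T,K,L$ there are $c,C>0$ such that, for all sufficiently small $\epsilon$,*

$$\frac{c\,\epsilon^{-d/2}}{\log(1/\epsilon)}\le\log^{(T-1)}N_T(\epsilon)\le C\epsilon^{-d/2}\log(1/\epsilon).$$

*The lower estimate holds even if one asks only for a tree $\tilde P$ with $D(P,\tilde P)+D(\tilde P,P)\le\epsilon$.*

PROOF. *Upper estimate.* Theorem 3.1 covers $T=1$, so let $T\ge2$. In §4.1, take $M_t=\lceil dT|\mathcal A_{t+1}|/h\rceil$ and use the cells defined by

$$n_b\le M_t\nu(b)\le n_b+1,\qquad b\in\mathcal A_{t+1},$$

with integers $n_b$. Their vertices have entries in $M_t^{-1}\mathbb Z$, and their $\ell_1$ diameter is at most $h/(dT)$. So (13) holds for every penalty program. By Lemma 4.1 and Theorem 2.1, we obtain a tree $P^0\preceq P$ with $D(P,P^0)\le3Th$.

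At each node of $P^0$ of depth $T-1$, replace the conditional distribution of $\omega_T$ by the lower distribution of Theorem 3.1 with gap at most $h$. Call the result $P^1$. Applying the two-stage transfers node by node shows that $P^1\preceq P^0$ and $D(P^0,P^1)\le h$. Each of these nodes now has $O(h^{-d/2})$ children.

Apply the construction of §4.1 again, now to $P^1$. This gives $P_L\preceq P$ with $D(P,P_L)\le(6T+1)h$. This time $\mu_{T-1}$ has $O(h^{-d/2})$ nonzero entries, and so does each vertex used with positive weight to represent it. Consequently,

$$|\mathcal A_T|=O(h^{-d}),\qquad\log|\mathcal A_{T-1}|=O(h^{-d/2}\log(1/h)).$$

At earlier stages, $|\mathcal A_t|\le O(h^{-d})(M_t+1)^{|\mathcal A_{t+1}|}$. The tree has at most $\prod_t|\mathcal A_t|$ scenarios, and the $(T-1)$-fold logarithm of this bound is $O(h^{-d/2}\log(1/h))$. Take $h=\epsilon/(6T+1)$, and obtain $P_U$ by applying Theorem 2.4 to $\tilde P=P_L$.

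*Lower estimate.* Put $\bar D(P,\tilde P)=D(P,\tilde P)+D(\tilde P,P)$. We construct many processes that are far apart in $\bar D$.

A set of large size $M$ has at least $e^{cM}$ nonempty subsets such that $|A\cap\tilde A|\le|A|/(2T)$ for any two of them, where $c=c(T)>0$. Indeed, take independent random subsets of density $p=1/(8T)$. By Hoeffding's inequality and a union bound, with positive probability all sizes are at least $pM/2$ and all intersections have size at most $2p^2M$.

Let $m=\lfloor(9\epsilon)^{-1/2}\rfloor$ and $\mathcal W_T=\{0,1/m,\dots,1\}^d$. For $t=T-1,\dots,0$, let $\mathcal W_t$ be such a family of subsets of $\mathcal W_{t+1}$. Then, with a smaller $c$,

$$\log^{(T)}|\mathcal W_0|\ge c\,m^d.\tag{15}$$

For $A\in\mathcal W_0$, the process $P_A$ starts at $A_0=A$ and reveals at stage $t+1$ a uniformly chosen element $A_{t+1}$ of $A_t$. Its data are zero before stage $T$, and $\omega_T=A_T$.

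Let $A\ne\tilde A$, and consider the joint distribution given by a transfer from $P_{\tilde A}$ to $P_A$. By (ii), $A_{t+1}$ is uniform on $A_t$ even given both histories up to $t$. Hence

$$\Pr(A_t\ne\tilde A_t,\ A_{t+1}=\tilde A_{t+1})\le\frac1{2T}.$$

It follows that $\Pr(A_T=\tilde A_T)\le1/2$, so the left side of (11) is at least $1/(2m^2)$. Add (11) for optimal transfers in the two directions. The terms in $f_0$ cancel, and

$$\bar D(P_A,P_{\tilde A})\ge\frac1{2m^2}>3\epsilon.\tag{16}$$

We now count trees with at most $N$ scenarios. Suppose two trees have the same shape, and their data and transition vectors differ by at most $h$ at every node. Couple their transitions stage by stage, maximally as long as the nodes agree. This gives transfers in both directions, and the paths differ with probability at most $Th$. Jensen's inequality in (3) bounds each cost by $Th+dT^2h$.

There are at most $4^{NT}$ shapes, each with at most $NT(d+1)$ numerical parameters. Rounding the parameters therefore divides the trees into at most $\exp(CN\log(N/\epsilon))$ classes of $\bar D$-diameter at most $\epsilon$. If every $P_A$ is within $\epsilon$ of such a tree, then by (16) these trees lie in distinct classes. Thus $CN\log(N/\epsilon)\ge\log|\mathcal W_0|$, and (15) gives the assertion. □

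REMARK. Arbitrarily small changes in $\omega_1,\dots,\omega_{T-1}$ make the data of $P_A$ generate its filtration. The theorem therefore also holds if only natural filtrations are allowed.

### 4.3. Bounds that are accurate for one program

One may ask that the trees remain valid for all programs but be accurate only for the program at hand. The tower then disappears, and upper and lower bounds behave differently. A penalty program has *width* $n$ if every decision set is $[-1,1]^n$ and the stage costs are also 1-Lipschitz in the decisions.

**THEOREM 4.3.** *Given $n,d$ and $\epsilon>0$, there is $C$ with the following property. For every $T$, every process $P$ and every program of width $n$, there are*

(a) *an upper tree with at most $2^{CT}$ scenarios and $Z(P_U)\le Z(P)+\epsilon T$;*

(b) *a lower tree with at most $2^{2^{CT}}$ scenarios and $Z(P_L)\ge Z(P)-\epsilon T$.*

PROOF. Put $h=\epsilon/4$.

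(a) Take a policy $x$ within $h$ of optimal. Divide $[-1,1]^n\times[0,1]^K$ into boxes of $\ell_1$ diameter at most $h$. Let $\mathcal H_t$ record the boxes containing $(x_s,\xi_s)$ for $1\le s\le t$, and let $\tilde P$ be the tree with this filtration and data $E[\omega_t\mid\mathcal H_t]$. It has $2^{O(T)}$ scenarios.

Inclusion is a transfer from $\tilde P$ to $P$ of cost at most $Th$. Rounding $x_1,\dots,x_T$ to box centers gives a policy for $\tilde P$. By the Lipschitz property and Jensen's inequality, its cost is at most $Z(P)+h+2Th$. Now apply Theorem 2.4.

(b) Let $\Gamma$ be an $h/4$-net of $[-1,1]^n$, with $r$ points. For $x\in\Gamma$, the linear function $\nu\mapsto\sum_b\nu(b)V_{t+1}(x,b)$ ranges over an interval of length at most $2dT$. Cut each of these $r$ intervals into closed pieces of length at most $h/2$, and take the resulting polytopes as cells. This is consistent with the backward construction, because $V_{t+1}$ is already defined. Since $V_{t+1}(\cdot,b)$ is 1-Lipschitz, (13) holds.

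There are $O(T^r)$ cells. A vertex of a cell has at most $r+1$ nonzero entries, and is determined by its support and its active interval constraints. A cell thus has at most $3^r|\mathcal A_{t+1}|^{r+1}$ vertices. Hence

$$|\mathcal A_t|\le O(T^r)\,|\mathcal A_{t+1}|^{r+1}.$$

This gives the stated size, and Lemma 4.1 gives the accuracy. □

The second exponential in (b) is necessary.

**THEOREM 4.4.** *Let $m\ge6$ be even, $T=2m+1$, $K=0$ and $L=1$. There are a process $P$, with its natural filtration, and a program of width 3 such that every lower tree with $Z(P_L)\ge Z(P)-m/400$ has at least $2^{2^{m/2}}$ scenarios. This holds even if the tree may use data outside $[0,1]$.*

PROOF. Write $s_t=2\eta_t-1$. At stage 1, the value of $\eta_1$ encodes a uniformly random function $F:\{\pm1\}^m\to\{\pm1\}^m$. The vector $z=(s_2,\dots,s_{m+1})$ consists of independent fair signs, independent of $F$. Finally, $(s_{m+2},\dots,s_T)=F(z)$.

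The decisions are $(x_t^1,x_t^2,x_t^3)\in[-1,1]^3$, and the cost is

$$\frac14\sum_{t=2}^{m+1}\big(s_tx_t^2+|x_t^2-x_{t-1}^1|\big)+\frac14\sum_{t=2}^T\big(s_tx_t^3+|x_t^3|\big).$$

Under $P$, a term of the first sum is at least $s_tx^1_{t-1}$, which has mean zero. The terms of the second sum are nonnegative. So the zero policy is optimal and $Z(P)=0$.

Let a lower tree as in the statement have $N$ scenarios, data $s_t^L$ and filtration $(\mathcal L_t)$. Put

$$b_t=E\big|E[s^L_t\mid\mathcal L_{t-1}]\big|,\qquad e_t=E(|s_t^L|-1)_+ .$$

Choose $x_t^2=x_{t-1}^1=-\operatorname{sign}E[s_t^L\mid\mathcal L_{t-1}]$. Choose $x_t^3=-\operatorname{sign}s_t^L$ when $|s_t^L|>1$, and zero otherwise. The cost of this policy is at least $-m/400$, so

$$\sum_{t=2}^{m+1}b_t+\sum_{t=2}^Te_t\le\frac m{100}.\tag{17}$$

Theorem 2.1, applied on a larger interval if necessary, provides an exact transfer from $P$ to $P_L$. Let $a$ be the node of $P_L$ at depth 1. The joint distribution has two properties:

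(α) given $a$, the scenario of $P_L$ is independent of $F$;

(β) $E[s_t^L\mid\mathcal F_t]=s_t$.

For $t\ge2$, the variable $w=s_ts_t^L$ has mean 1 by (β). Hence $E(1-w)_+=E(w-1)_+\le e_t$. With $\sigma_t=\operatorname{sign}s_t^L\in\{\pm1\}$, it follows that

$$\Pr(\sigma_t\ne s_t)\le e_t,\qquad E|s_t^L-\sigma_t|\le E|s_t^L-s_t|\le2e_t.\tag{18}$$

Put $X=(z,F(z))$, $Y=(\sigma_2,\dots,\sigma_T)$ and $\hat z=(\sigma_2,\dots,\sigma_{m+1})$. Let $H$ denote entropy in bits, $I$ mutual information, and $h_2$ the binary entropy function. A sign with mean $\theta$ has entropy at least $1-|\theta|$. So (17), (18) and the concavity of $h_2$ yield

$$H(\hat z\mid a)\ge\sum_{t=2}^{m+1}(1-b_t-2e_t)\ge0.98m,$$

$$H(\hat z\mid z)\le m\,h_2(0.01)\le0.09m,\qquad H(X\mid Y)\le2m\,h_2(0.005)\le0.1m.$$

By (α), $H(\hat z\mid a,F)=H(\hat z\mid a)$. Therefore $H(z\mid a,F)\ge0.89m$.

Draw $R=2^{m/2}$ copies $(X_i,Y_i)$ of $(X,Y)$, conditionally independent given $(a,F)$. Let $z_i$ be the first half of $X_i$, and let $\gamma_i$ be the probability that $z_i$ differs from all earlier copies. Conditioning on whether this happens gives

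$$0.89m\le H(z_i\mid z_1,\dots,z_{i-1})\le1+(1-\gamma_i)\frac m2+\gamma_im.$$

Thus $m\gamma_i\ge0.78m-2$.

Each new $z_i$, together with $F(z_i)$, fixes $m$ further bits of $F$. Hence $I(F;X_1,\dots,X_R)\ge m\sum_i\gamma_i$. By (α), the vector $(Y_1,\dots,Y_R)$ is independent of $F$ given $a$. We conclude that

$$
\begin{aligned}
\log_2N\ge H(a)&\ge I(F;Y_1,\dots,Y_R)\\
&\ge I(F;X_1,\dots,X_R)-R\,H(X\mid Y)\\
&\ge R(0.68m-2)\ge R.\qquad\square
\end{aligned}
$$

## 5. Application to stochastic programming

Suppose both processes are trees, as in scenario reduction. Let $i$ and $j$ range over nodes of $P$ and $\tilde P$ of equal positive depth, with probabilities $p_i,\tilde p_j$ and parents $i^-,j^-$. A transfer is determined by the values $\lambda_{ij}$ of $S1_j$ at $i$. Thus (4) becomes

$$
\begin{aligned}
D(P,\tilde P)=\min_{\lambda\ge0}\ &\sum_ip_i\Big\|\xi_i-\sum_j\lambda_{ij}\tilde\xi_j\Big\|+\sum_j\Big\|\sum_ip_i\lambda_{ij}(\eta_i-\tilde\eta_j)\Big\|\\
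\text{s.t. }&\sum_{j:\,j^-=k}\lambda_{ij}=\lambda_{i^-k},\qquad\sum_ip_i\lambda_{ij}=\tilde p_j,
\end{aligned}\tag{19}
$$

where $k$ ranges over the nodes of $\tilde P$ at the depth of $i^-$, and $\lambda=1$ at the pair of roots.

This is a linear program of polynomial size. For rational data, it decides in polynomial time whether one tree bounds another for every program, and it computes the worst error over normalized programs. When its value is zero, the rule $x_i=\sum_j\lambda_{ij}\tilde x_j$ converts any feasible solution on $\tilde P$ into a feasible solution on $P$ with the same expected cost.

**EXAMPLE 5.1.** Let $T=2$, $K=1$ and $L=0$. Under $P$, let $\xi_1=\xi_2$ be 0 or 1 with equal probability. Let $\tilde P$ merge the two nodes of depth 1, so that $\tilde\xi_1=1/2$ and $\tilde\xi_2=\xi_2$. Each datum has been replaced by its conditional mean, which for $T=1$ would give a lower bound.

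Here, however, $\xi_2$ is $\mathcal F_1$-measurable, so every transfer from $P$ to $\tilde P$ maps it to the constant $1/2$. Formula (4) gives $D(\tilde P,P)=1/2$. The program that chooses $x_1\in[0,1]$ and then pays $|x_1-\xi_2|$ attains this error: its value is 0 under $P$ and $1/2$ under $\tilde P$.

## 6. Concluding remarks

Under (A1)–(A3), barycentric transfer accounts for all bounds that are valid independently of the program, and its defect is exactly the worst approximation error. For two stages, arbitrary dependence costs nothing in the rate of convergence. Each further stage adds one exponential to the worst-case size of uniformly accurate trees.

The lower estimates in §4 use processes with very irregular conditional distributions. They do not exclude small trees under autoregressive or smoothness assumptions. Theorem 4.4 also does not restrict bounds whose validity depends on the particular program. The constructions require expectations under $P$, and we make no claim about their running time. The factor $O(d)$ in §3 and the logarithmic factors in Theorem 4.2 for $T\ge2$ remain unresolved.
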